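# Set-Valued Outcomes of Simultaneous, Inelastic, Frictionless Impacts Are PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

When a robot strikes its surroundings at several points at once, the result depends on the order in which the contacts accumulate impulse. The model of Halm and Posa admits every order, and leaves open how efficiently the resulting set of post-impact velocities can be sampled or bounded. We show that even its radius is hard to estimate in the worst case, without any friction. Consider an impact with rational data and $m$ linearly independent, perfectly inelastic contacts. For a constant $\gamma>0$, it is PSPACE-complete to decide whether some order retains all but a $2^{-m^\gamma}$ fraction of the kinetic energy, or every order retains at most an $m^{-\gamma}$ fraction. These instances are badly conditioned, as they must be unless NP = PSPACE. For sparse contact Jacobians of bounded condition number, approximating the support function of the set to a small constant accuracy is NP-complete. The matching upper bounds follow from an explicit trajectory length for the Halm–Posa integrator on frictionless impacts with a pointed cone of normals.

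## 1 Introduction

Controllers for locomotion and manipulation must cope with collisions whose details cannot be measured. When several contacts close together, the order in which they take up load can change the outcome substantially. Halm and Posa (2019, 2021) therefore extend Routh's method so that inelastic contacts may accumulate impulse at arbitrary relative rates. Their model predicts a set of post-impact velocities.

A controller can use this set only if something about it can be computed. Halm and Posa (2021) prove that no outcome gains kinetic energy. They also give a sampler, built on linear complementarity problems (LCPs), which eventually covers its reachable outcomes when each LCP step has a unique result. They leave open both fast approximation and a way to choose the trajectory length and sample count. They also suggest bounding the set from outside with Lyapunov certificates.

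We show that, under standard complexity assumptions, neither sampling nor certification can be efficient in general. It is PSPACE-hard to tell an impact that can be almost perfectly elastic from one that always brings the system almost to rest. The difficulty comes from impulse ordering alone. Our examples are frictionless, and their single outcome under the law of Anitescu and Potra (1997) is computable in polynomial time.

The classical hardness result for contact is Baraff's (1993) NP-completeness of consistency under sliding friction; see Beker et al. (2026) for a recent account. Mechanisms can also compute over time, using elastic collisions (Fredkin and Toffoli 1982) or frictional linkages (Reif and Sun 2003). In our examples the configuration never changes. Liu et al. (2026) prove lower bounds for sampling-based reachability, whereas ours apply to all algorithms. The closest result we know is the NP-hardness of optimizing a sequence of partial averaging moves on a graph (Häggström and Hirscher 2015). Those moves, like frictionless impulses, are relaxed projections.

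Our contributions are as follows:

- In Section 3, we give an explicit trajectory length for pointed, frictionless impacts (Theorem 1). This places set approximation in PSPACE, and in NP when conditioning and accuracy are polynomial (Corollary 1).
- In Section 4, we prove NP-completeness for well-conditioned impacts (Theorem 2). We then build an impact whose largest retained energy encodes a reconfiguration problem on a given graph (Theorem 3).
- In Section 5, we deduce PSPACE-completeness with a nearly total gap (Theorem 4), and its consequences for samplers and certificates (Corollary 2). We also show, unconditionally, that $O(\log(1/\varepsilon))$ contacts suffice for an impact to retain a $1-2\varepsilon$ fraction of its energy where the Anitescu–Potra law predicts near rest (Corollary 3).

## 2 Background

We write $P_X$ for projection onto a closed convex set $X$, $\hat b=b/|b|$ for a unit direction, and $e_i$ for a coordinate vector. Inputs are rational and written in binary. A problem of distinguishing two cases is *complete* for a class if it is solvable in that class and hard under polynomial-time many-one reductions.

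### 2.1 Mathematical Foundations

#### 2.1.1 Products of Projections

Repeated projections onto finitely many linear hyperplanes trace a path of bounded length (Güntürk and Thao 2019). For affine hyperplanes, the iterates remain bounded (Aharoni et al. 1984; Meshulam 1996). We need versions of these known facts with arbitrary under-relaxation and a constant of polynomial bit length.

**Lemma 1** (Length and Shadowing (Appendix A.1)). *Let $b_1,\dots,b_N\in\mathbb Z^d\setminus\{0\}$ have length at most $H$, where $H\ge2$. Let $\theta_j\in[0,1]$, $T_j=I-\theta_j\hat b_j\hat b_j^T$, $u_j=T_ju_{j-1}$, and $C=H^{7d^3}$. Then:*

*(a) $\sum_j|u_j-u_{j-1}|\le C|u_0|$.*

*(b) If $v_0=u_0$ and $v_j=T_jv_{j-1}+\theta_j\eta_j\hat b_j$ with $|\eta_j|\le\eta$, then $|v_j-u_j|\le C\eta$ for all $j$.*

#### 2.1.2 Hard Graph Problems

Let $G=(V,E)$ be a simple graph with $\nu$ vertices and independence number $\alpha(G)$.

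**Proposition 1** (Berman and Karpinski 1999). *For some $c_0>0$, given $G$ of maximum degree three and an integer $k$, it is NP-hard to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k-c_0\nu$.*

A *reconfiguration* between cliques $A$ and $B$ is a sequence of cliques from $A$ to $B$ in which each step adds or deletes one vertex. Let $\operatorname{val}(G,A,B)$ be the largest $k$ for which some reconfiguration uses only cliques of size at least $k$.

**Proposition 2** (Hirahara and Ohsaka 2024). *For some $\gamma_0>0$, given $G$, cliques $A,B$, and $1\le k\le|A|$, it is PSPACE-hard to distinguish $\operatorname{val}\ge k$ from $\operatorname{val}\le k\nu^{-\gamma_0}$. The number $\nu$ may be taken larger than any fixed constant.*

This is the gap form of their Theorem 6.2. Appendix A.2 derives it from their main theorem for completeness.

### 2.2 Set-Valued, Inelastic Impacts

A frictionless impact consists of a mass matrix $M\succ0$, normal Jacobian rows $J_1,\dots,J_m$ of the touching contacts, and a pre-impact velocity $v_0\ne0$. We use the kinetic inner product $u\cdot v=u^TMv$ and the normals $n_i=M^{-1}J_i^T$. All of our hard instances have $M=I$. The non-colliding velocities form the cone
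$$K=\{v:n_i\cdot v\ge0\text{ for all }i\}.$$

**Assumption 1** (Pointed Cone). *The distance $p$ from the origin to $\operatorname{conv}\{n_i\}$ is positive.*

Linearly independent normals satisfy this assumption. We set $L=\max_i|n_i|$ and measure conditioning by $\chi=L/p$.

The model of Halm and Posa (2021) is the differential inclusion
$$v(s)=v_0+\sum_i\Lambda_i(s)n_i,\qquad \dot\Lambda\ge0,\quad\|\dot\Lambda\|_1=1,\quad\dot\Lambda_i>0\Rightarrow n_i\cdot v\le0.\tag{1}$$
Here $\Lambda$ is absolutely continuous, $\Lambda(0)=0$, and the conditions hold almost everywhere. The process stops when $v$ first enters $K$. They prove that solutions exist from every initial velocity.

Differentiating shows that
$$|v(s)-z|\text{ is non-increasing for every }z\in K.\tag{2}$$
Taking $z=0$ gives dissipation. Since $|v(s)-v_0|\ge ps$, every solution stops by $S=2|v_0|/p$. We denote the set of stopping velocities by $\mathcal V^+$, and define the *retention*
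$$\rho=\sup_{v\in\mathcal V^+}\frac{|v|^2}{|v_0|^2}\in[0,1].$$
The Anitescu–Potra outcome is $P_Kv_0$.

Halm and Posa's integrator draws impulse caps $c\in[0,h]^m$ and applies an LCP step $v'=f(v,c)$, repeating until $v\in K$. Without friction, this step is
$$v'=v+\sum_i\lambda_in_i,\quad0\le\lambda\le c,\quad\lambda_i>0\Rightarrow n_i\cdot v'\le0,\quad\lambda_i<c_i\Rightarrow n_i\cdot v'\ge0.\tag{3}$$
These are the optimality conditions for minimizing $\frac12|v'-v|^2+\sum_ic_i\max(0,-n_i\cdot v')$. Thus $v'$ is unique, $f(\cdot,c)$ fixes $K$, and
$$|f(v,c)-f(u,c')|\le|v-u|+L\|c-c'\|_1.\tag{4}$$

## 3 Discrete Impact Integration

We first reduce the model to finite sequences of single-contact impulses. This gives our upper bounds and simplifies the analysis of the hard instances.

### 3.1 Model Construction

A *tap* replaces $v$ with $v+\lambda n_i$, where $\lambda>0$ and $n_i\cdot(v+\lambda n_i)\le0$. Let $R(v)$ be the closure of the set reachable from $v$ by finitely many taps. This definition does not require Assumption 1.

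Each tap is an application of a map $(1-\theta)I+\theta P_{\{n_i\cdot v\ge0\}}$ with $\theta\in[0,1]$. These maps are nonexpansive, and at any other point they perform a tap or do nothing. Replaying them shows that errors add:
$$\operatorname{dist}(w,R(v))\le\operatorname{dist}(u,R(v))+\operatorname{dist}(w,R(u)).\tag{5}$$

### 3.2 Properties

#### 3.2.1 Serialization and Tracking

Taps can reproduce simultaneous impulses. Neither of the next two lemmas requires Assumption 1.

**Lemma 2** (Serialization (Appendix B.1)). *Let $v'=v+\sum_i\lambda_in_i$, where $\lambda\ge0$ and $n_i\cdot v'\le0$ whenever $\lambda_i>0$. Then $v'\in R(v)$. In particular, $R(v)$ contains every $f(v,c)$, and the projection of $v$ onto the non-colliding cone of any subset of the contacts.*

LCP steps can in turn follow any sequence of impulses that is nearly admissible. The proof is the usual energy estimate for implicit integration of a monotone system.

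**Lemma 3** (Tracking (Appendix B.2)). *Let $r\ge0$ and $v_j=v_{j-1}+\sum_ic_i^jn_i$, where $c^j\ge0$ and $n_i\cdot v_j\le r$ whenever $c_i^j>0$. If $u_0=v_0$ and $u_j=f(u_{j-1},c^j)$, then*
$$|u_N-v_N|^2\le2r\sum_j\|c^j\|_1.$$

#### 3.2.2 Trajectory Length

**Theorem 1** (Trajectory Length (Appendix B.3)). *For a frictionless impact satisfying Assumption 1,*
$$\operatorname{cl}\mathcal V^+=R(v_0)\cap K.$$
*For every $v^+\in\mathcal V^+$, $h>0$, and $\varepsilon\in(0,1]$, some choice of caps in $[0,h]^m$ terminates within $\varepsilon|v_0|$ of $v^+$ after at most*
$$\frac{8\chi^2}{\varepsilon^2}+\frac{4|v_0|}{ph}+2$$
*LCP steps.*

**Corollary 1** (Upper Bounds (Appendix B.4)). *There is a nondeterministic algorithm which takes a pointed, frictionless impact and $\varepsilon\in(0,1]$, and whose set of possible outputs is within Hausdorff distance $\varepsilon|v_0|$ of $\mathcal V^+$. Its space is polynomial in the input length. Its time is polynomial in the input length, $\chi$, and $1/\varepsilon$.*

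## 4 Interlocked Impact Model

We now construct the hard instances. Each coordinate is the speed of a body with one degree of freedom and unit inertia, and each gap function is linear. We specify a contact by the inequality that holds when it is not colliding. Its normal is the coefficient vector of the right side minus the left.

The normals $a_i$ that arise in this way need not be pointed. We therefore *pad* them, giving each contact one private coordinate:
$$n_i=(a_i,\kappa e_i),\qquad\text{with initial velocity }(v_0,0)\text{ and }\kappa>0.\tag{6}$$
The padded normals are linearly independent. We write $R_a$ and $K_a$ for the reachable set and cone of the unpadded system.

**Lemma 4** (Padding (Appendix C.1)).

*(a) Every padded tap sequence has states $(v,\kappa\Lambda)$, where $v$ follows an unpadded tap sequence with the same accumulated impulses $\Lambda$.*

*(b) Let $v_j=v_{j-1}+\sum_ic_i^ja_i$, where $c^j\ge0$ and $a_i\cdot v_j\le0$ whenever $c_i^j>0$. Put $\Lambda=\sum_jc^j$. For each $z\in K_a$, the padded set $\operatorname{cl}\mathcal V^+$ contains a point whose distance from $(z,0)$ is at most*
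$$|v_N-z|+3\kappa\sqrt{\|\Lambda\|_1\|\Lambda\|_\infty}.$$

### 4.1 Motivating Example

Consider two flywheels with speeds $(w,o)=(1,0)$. Connect them by contacts $w\le\tau o$ for many ratios $\tau$, and add a *brake* $w\le0$. Resolve the contacts in decreasing order of $\tau$, and apply the brake last. This projects the velocity onto successive lines whose angles increase to $\pi/2$. If each angle increment $\Delta\varphi_j$ is at most $\delta\le1$, the final speed is
$$\prod_j\cos\Delta\varphi_j\ge1-\tfrac12\sum_j\Delta\varphi_j^2\ge1-\delta.\tag{7}$$
Inelastic contacts can thus move energy with little loss.

Such a transfer can be made conditional. Give each vertex $x$ of a graph its own pair $(w_x,o_x)=(1,0)$, with contacts
$$w_x\le0,\qquad w_x\le\tau o_x+W\sum_{y\sim x}w_y.\tag{8}$$
For large $W$, the last term is an *interlock*: vertex $x$ can transfer its energy only when its neighbors' flywheels $w_y$ have nearly stopped. The vertices that save their energy therefore form an independent set.

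**Theorem 2** (Well-Conditioned Impacts (Appendix C.2)). *There are constants $c,C>0$ for which the following problem is NP-complete. The input is a direction $u\ne0$, a threshold $t$, and a frictionless impact with $M=I$. Its Jacobian has at most $C$ nonzero entries in each row and column, and satisfies $C^{-1}I\preceq JJ^T\preceq CI$. The task is to distinguish*
$$\sup_{v\in\mathcal V^+}u\cdot v\ge t\qquad\text{from}\qquad\sup_{v\in\mathcal V^+}u\cdot v\le t-c|u||v_0|.$$

### 4.2 Model Construction

To follow a reconfiguration, energy must survive exponentially many transfers. This requires exponentially many ratios, which we generate with a gearbox of polynomial size.

The idea of emulating a long chain of projections with a few appears in work on divergent products of projections (Kopecká and Paszkiewicz 2017). Our ratios $1+2^{-j}$ come from shift-and-add arithmetic (see Bajard et al. 1994).

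Fix $G$, cliques $A,B$, an integer $1\le k\le|A|$, and a tolerance $\varepsilon\le1/4$ that is a power of $1/2$. Set
$$\beta=\min(k,\operatorname{val}(G,A,B)),\qquad\ell=2\nu+5+\log_2(1/\varepsilon),\qquad\delta=2^{-\ell},\qquad D=2^{5\ell}.$$
Let $r_j=1+2^{-j}$ for $1\le j\le\ell$, and $r_j=2$ for $\ell<j\le3\ell$.

There are $k$ *tokens*. For each token $t$ and vertex $x$, a *station* $(t,x)$ has a flywheel $w_{t,x}$ and gears $g_{t,x,0},\dots,g_{t,x,3\ell}$. Each token also has an output flywheel $o_t$. Let $d$ be the total number of these coordinates.

Place the tokens on distinct vertices of $A$. The initial velocity $v_0$ equals $1$ on the corresponding $k$ flywheels and $0$ elsewhere. The contacts are listed in Table 1.

**Table 1.** Contacts and the coordinates $\Gamma_i$ that guard them.

| Contact | Inequality | Guard set $\Gamma_i$ |
|---|---|---|
| Brake, for each station coordinate $u$ | $u\le0$ | Empty |
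| Gearbox input, in each station | $w\le Dg_0$ | Empty |
| Two contacts per stage $1\le j\le3\ell$, in each station | $g_{j-1}\le g_j$ and $g_{j-1}\le r_jg_j$ | Empty |
| Transfer, for each $t$ and ordered edge $(x,y)$ | $Dg_{t,x,3\ell}\le\delta w_{t,y}$ | All coordinates of stations $(t',x')$ with $t'\ne t$ and $x'$ not a common neighbor of $x,y$ |
| Exit, for each $t$ and $x\in B$ | $Dg_{t,x,3\ell}\le\delta o_t$ | All coordinates of stations $(t',x')$ with $t'\ne t$ and $x'\notin B$ |

Let $b_i$ be $2^\ell$ times the normal of the $i$th inequality. It is an integer vector of length at most $H_1=2^{6\ell+1}$. We add the interlocks by setting
$$a_i=b_i+W\sum_{u\in\Gamma_i}e_u,\qquad W=\frac{4k^2C_1^2H_1}{\varepsilon},\qquad C_1=H_1^{7d^3}.\tag{9}$$
Finally, we pad as in (6), with
$$\kappa=\frac{\varepsilon}{12k^2C_2},\qquad C_2=(H_1+dW)^{7d^3}.\tag{10}$$
The construction does not use $\beta$. It takes time polynomial in $\nu$ and $\log(1/\varepsilon)$.

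### 4.3 Properties

#### 4.3.1 Transmission

Selecting one contact from each stage sets the overall gear ratio. The factor $D$ keeps the gears slow, so they absorb almost no energy. Each reconfiguration can then be carried out with little loss.

**Lemma 5** (Transmission (Appendix C.3)). *Some vector $z$, with $\beta$ outputs equal to $1$ and all other coordinates zero, satisfies*
$$\operatorname{dist}(z,R_a(v_0))\le2^{\nu+2}\delta.$$

#### 4.3.2 Interlocking

The converse is more delicate. An impulse order may split a token's energy over many stations. Each guarded contact also leaks a little energy into its guards, and there is no limit on the number of taps. We control the accumulated leakage with Lemma 1. We then read each token's energy distribution as the law of a random position.

**Lemma 6** (Interlocking (Appendix C.4)). *Every $v\in R_a(v_0)$ has nonnegative coordinates and satisfies*
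$$\sum_to_t^2\le\beta+\tfrac34\varepsilon.$$

#### 4.3.3 Retained Energy

At termination, the brakes leave almost no energy in the stations. Our choice of $\kappa$ leaves almost none in the padding coordinates.

**Theorem 3** (Retained Energy (Appendix C.5)). *The padded impact of Section 4.2 has $M=I$, linearly independent normals, and retention satisfying*
$$\big|k\rho-\min(k,\operatorname{val}(G,A,B))\big|\le\varepsilon.$$
*Every point of $\operatorname{cl}\mathcal V^+$ has all station coordinates in $[0,\varepsilon]$. The Anitescu–Potra outcome has speed at most $\varepsilon|v_0|$.*

## 5 Limits of Post-Impact Set Approximation

### 5.1 Complexity

**Theorem 4** (PSPACE-Completeness). *There is a constant $\gamma>0$ for which the following problem is PSPACE-complete. Given a frictionless impact with $M=I$ and $m\ge2^{1/\gamma}$ linearly independent normals, distinguish*
$$\rho>1-2^{-m^\gamma}\qquad\text{from}\qquad\rho\le m^{-\gamma}.$$

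*Proof.* Apply Theorem 3 to the instances of Proposition 2, with $\varepsilon=2^{-\nu}$. Then $\nu\le m=O(\nu^3)$. The two cases give $\rho\ge1-2^{-\nu}$ and $\rho\le\nu^{-\gamma_0}+2^{-\nu}$. For large $\nu$, this proves hardness with $\gamma=\min(\gamma_0,1)/4$.

The thresholds differ by at least $1/4$. Corollary 1 therefore solves the problem in nondeterministic polynomial space, which equals PSPACE (Savitch 1970). ∎

**Corollary 2** (Samplers and Certificates). *Fix $c\in(0,1/2)$, and consider frictionless impacts with linearly independent normals.*

*(a) Unless P = PSPACE, no polynomial-time algorithm always returns a point of $\operatorname{cl}\mathcal V^+$, and returns one with energy fraction at least $c$ whenever $\rho\ge1-c$.*

*(b) Unless NP = PSPACE, no sound system of polynomial-size, polynomial-time-checkable certificates proves $\rho\le1-c$ for every impact with $\rho\le c$.*

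*(c) Unless NP = PSPACE, no number of LCP steps polynomial in the input length suffices to terminate with energy fraction at least $c$ on every impact with $\rho\ge1-c$. This holds even with unbounded, optimally chosen caps.*

*Proof.* An algorithm as in (a) would put the problem of Theorem 4 in P. Certificates as in (b) would put it in coNP, and PSPACE is closed under complement.

For (c), replace each cap by the impulse actually applied. This preserves the step and bounds the cap by $S$. Rounding as in Appendix B.4 then turns a short run into an NP certificate. ∎

Part (b) includes Lyapunov and sum-of-squares certificates of polynomial size with rational data. In the worst case, they cannot prove a 1% energy loss even when every outcome loses 99%.

### 5.2 An Unconditional Example

**Corollary 3** (Nearly Elastic Impacts). *Let $\varepsilon\le1/4$ be a power of $1/2$. There is a frictionless impact with $|v_0|=1$ and $9\log_2(1/\varepsilon)+67$ linearly independent contacts such that:*

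*(a) the Anitescu–Potra outcome has speed at most $\varepsilon$;*

*(b) some $v^+\in\mathcal V^+$ has $|v^+|^2\ge1-2\varepsilon$;*

*(c) for every step size, terminating within $\varepsilon$ of $v^+$ takes at least $1/(8\varepsilon)$ LCP steps.*

*Proof.* Apply Theorem 3 to a single vertex, with $A=B=V$ and $k=1$. There are $9\ell+4$ contacts, and (a) and (b) follow.

Each step (3) has $v'\cdot(v'-v)\le0$, so $|v'-v|^2\le|v|^2-|v'|^2$. A run $u_0,\dots,u_N$ as in (c) lowers the first flywheel's speed from $1$ to at most $1/4$. By Cauchy–Schwarz,
$$\tfrac12\le|u_N-u_0|^2\le N(1-|u_N|^2)\le4N\varepsilon.\qquad∎$$

## 6 Conclusion

Allowing every impulse order turns a frictionless impact from a convex quadratic program into a PSPACE-complete problem. Unless NP = PSPACE, efficiently checkable certificates cannot in general improve the dissipation bound by any fixed fraction, even on impacts that always come almost to rest.

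These are worst-case results for mechanisms in generalized coordinates, with a growing number of degrees of freedom. We have not realized them with free bodies in three dimensions. The PSPACE-hard instances also use extreme ratios, and Corollary 1 shows that superpolynomial conditioning is unavoidable unless NP = PSPACE. Our upper bounds cover only frictionless impacts. Efficient set approximation must therefore rely on further structure, and Theorem 2 shows that sparsity and good conditioning are not enough unless P = NP.

## A Additional Background and Proofs

### A.1 Proof of Lemma 1

Each increment $u_j-u_{j-1}$ is affine in any single $\theta_i$, so the total length is convex in each $\theta_i$. It suffices to prove (a) for $\theta_i\in\{0,1\}$, and we discard the steps with $\theta_i=0$. We then use the standard induction on rank.

Let $U$ be spanned by $r<d$ independent vectors from the list, and let $b\notin U$ be another. The squared distance from $b$ to $U$ is a ratio of positive integer Gram determinants, with denominator at most $H^{2r}$. Hence $\operatorname{dist}(\hat b,U)\ge\sigma:=H^{-d}$.

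Put $X=U+\operatorname{span}(b)$. The component of $P_Xu$ orthogonal to $U$ has length at most $(|\hat b\cdot u|+|P_Uu|)/\sigma$. Therefore
$$|P_Xu|^2\le3\sigma^{-2}\big(|P_Uu|^2+(\hat b\cdot u)^2\big).\tag{11}$$

Set $a=\sigma^2/7$. We claim that any string of projections whose vectors span an $r$-dimensional space $X$ has loss
$$\Delta:=|u_0|^2-|u_N|^2\ge a^r|P_Xu_0|^2.\tag{12}$$
This is trivial for $r=0$. Otherwise, let $j$ be the first step at which the span reaches $X$, and let $U$ be the span before that step. By induction,
$$|P_Uu_{j-1}|^2\le|P_Uu_0|^2\le a^{1-r}\Delta.$$
Also $(\hat b_j\cdot u_{j-1})^2\le\Delta$. By (11),
$$|P_Xu_0|^2\le|P_Xu_{j-1}|^2+\Delta\le7\sigma^{-2}a^{1-r}\Delta,$$
which proves (12).

Now suppose that strings of rank below $r$ have length at most $F_{r-1}|u_0|$, where $F_0=0$. For a string of rank $r$, we may replace $u_0$ by $P_Xu_0$. Cut the string into successive minimal blocks that span $X$, with possibly an incomplete block at the end.

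A block starting at $u$ has length at most $(F_{r-1}+1)|u|$. By (12), a complete block multiplies $|u|$ by at most $1-a^d/2$. We may thus take $F_r=2a^{-d}(F_{r-1}+1)$, and
$$F_d\le(3a^{-d})^d=3^d7^{d^2}H^{2d^3}\le C.$$

For (b), fix a unit vector $z_N$ and put $z_{j-1}=T_jz_j$. Since each $T_j$ is symmetric,
$$|z_N\cdot(v_N-u_N)|=\Big|\sum_j\theta_j\eta_j\,\hat b_j\cdot z_j\Big|\le\eta\sum_j|z_{j-1}-z_j|\le C\eta.$$
The last inequality is (a) for the reversed string. The same argument applies to each prefix. ∎

### A.2 Proof of Proposition 2

Theorem 5.1 of Hirahara and Ohsaka (2024) states the following. Every PSPACE language has a polynomial-time verifier using $O(\log n)$ random bits and $O(1)$ nonadaptive queries, together with polynomial-time computable proofs $\pi^{\rm start}$ and $\pi^{\rm goal}$. On a yes input of length $n$, some path of single-bit changes joins these proofs, and every proof on it is always accepted. On a no input, every such path contains a proof accepted with probability below $1/2$.

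Repeating the verifier along an expander walk (see Alon et al. 1995) lowers $1/2$ to $1/n$. The new verifier has $k=\operatorname{poly}(n)$ random strings and makes $q=O(\log n)$ queries. By padding, we assume that $n$ is large and $k\ge n$. If either endpoint proof is ever rejected, we output two disjoint $k$-cliques with no edges between them, for which $\operatorname{val}=0$.

Otherwise we adapt the graph of Feige et al. (1996). A vertex consists of a random string and a labeling of its queried positions by $0,1,*$. The labeling must have at most one $*$, and every completion must be accepted. Distinct vertices are adjacent unless they give some position the opposite labels $0$ and $1$. Then $k\le\nu\le\operatorname{poly}(n)$. The endpoint proofs define unstarred cliques $A$ and $B$ of size $k$.

On a yes input, we simulate a bit change in two passes. First we replace each affected vertex by its starred version, and then we replace each starred version by the new one. Each replacement adds before it deletes, so $\operatorname{val}\ge k$.

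On a no input, consider any reconfiguration. The proofs consistent with each clique form a nonempty subcube, and consecutive subcubes intersect. Their union therefore contains a path from $\pi^{\rm start}$ to $\pi^{\rm goal}$. Some clique is then consistent with a proof accepted by at most $k/n$ random strings. Only these strings contribute vertices to that clique, and each contributes at most $q+1$. Thus $\operatorname{val}\le(q+1)k/n\le k\nu^{-\gamma_0}$ for a suitable $\gamma_0>0$. ∎

## B Integration Proofs

### B.1 Proof of Lemma 2

Consider the impulse vectors $\Lambda\le\lambda$ of finite tap sequences from $v$. Choose $\Lambda$ maximizing $\|\Lambda\|_1$ over their closure, and let $u=v+\sum_i\Lambda_in_i\in R(v)$.

Suppose that $\Lambda_i<\lambda_i$ and $n_i\cdot u<0$. Every sequence with impulse close enough to $\Lambda$ could then be extended by a tap at $i$ of a fixed positive size, contradicting maximality. Thus $\Lambda_i<\lambda_i$ implies $n_i\cdot u\ge0\ge n_i\cdot v'$, and
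$$|v'-u|^2=\sum_i(\lambda_i-\Lambda_i)\,n_i\cdot(v'-u)\le0.$$
The final claims follow from (3) and the optimality conditions for projection onto a polyhedral cone. ∎

### B.2 Proof of Lemma 3

Let $\lambda^j\le c^j$ be the impulse applied in step $j$, and put $y_j=v_j-u_j$. If $\lambda_i^j<c_i^j$, then $n_i\cdot u_j\ge0$ and $n_i\cdot v_j\le r$. Hence
$$|y_j|^2-|y_{j-1}|^2\le2y_j\cdot(y_j-y_{j-1})=2\sum_i(c_i^j-\lambda_i^j)\,n_i\cdot y_j\le2r\|c^j\|_1.$$
Summing over $j$ proves the claim. ∎

### B.3 Proof of Theorem 1

Divide a solution ending at $v^+$ into $N_1$ equal intervals, and let $c^j$ be the impulse on interval $j$. Then $\|c^j\|_1\le S/N_1$. If $c_i^j>0$, then $n_i\cdot v\le0$ somewhere on that interval. Since $n_i\cdot v$ changes at rate at most $L^2$, Lemma 3 applies with $r=L^2S/N_1$. It gives
$$|u_{N_1}-v^+|^2\le\frac{2L^2S^2}{N_1}=\frac{8\chi^2|v_0|^2}{N_1}.\tag{13}$$
By Lemma 2 and (5), $u_{N_1}\in R(v_0)$. Letting $N_1\to\infty$ shows that $v^+\in R(v_0)\cap K$.

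Conversely, let $z\in R(v_0)\cap K$. A finite tap sequence ending near $z$ traces a solution of (1), which stays outside $K$ except possibly at its end. Continue this solution until it stops. By (2), it gets no farther from $z$. Thus $z\in\operatorname{cl}\mathcal V^+$.

For the step bound, take $N_1=\lceil\max(8\chi^2/\varepsilon^2,S/h)\rceil$, so that all caps lie in $[0,h]^m$. After these steps, set every cap to $h$. By (4) and (13), the distance to $v^+$ remains at most $\varepsilon|v_0|$. The total additional impulse is therefore at most $2\varepsilon|v_0|/p\le S$. Each step that fails to terminate applies impulse $h$ at some contact, so at most $S/h+1$ further steps occur. ∎

### B.4 Proof of Corollary 1

Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. 1979). This applies to $p^2$, $f$, and $P_K$. In particular, $\chi^2$ and $S^2$ have polynomial bit length.

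The algorithm takes $N=\lceil32\chi^2/\varepsilon^2\rceil$ steps. In each, it guesses a cap from a grid in $[0,S]^m$, applies $f$, and rounds the velocity to a grid. At the end it projects onto $K$. We choose the grids so that rounding a cap and a velocity together cause error at most $\varepsilon|v_0|/(2N)$. This takes polynomially many bits. Only the current step and a counter are stored.

With unrounded velocities, the output would lie in $\operatorname{cl}\mathcal V^+$, by Lemma 2, (5), and Theorem 1. By (4), rounding moves it by at most $\varepsilon|v_0|/2$. Conversely, rounding the caps used in (13) gives an output within $\varepsilon|v_0|$ of any prescribed $v^+$. ∎

## C Interlocked Model Proofs

### C.1 Proof of Lemma 4

We have
$$n_i\cdot(v,\kappa\Lambda)=a_i\cdot v+\kappa^2\Lambda_i.\tag{14}$$
Since $\Lambda\ge0$, this proves (a).

For (b), apply the impulses $c^j$ to the padded system. By (14), Lemma 3 holds with $r=\kappa^2\|\Lambda\|_\infty$. Put $\omega=\kappa\sqrt{\|\Lambda\|_1\|\Lambda\|_\infty}$. Lemmas 2 and 3 give a point of the padded reachable set within $\sqrt2\,\omega$ of $(v_N,\kappa\Lambda)$. Also $|\kappa\Lambda|\le\omega$.

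Project this point onto $K$. The result lies in $\operatorname{cl}\mathcal V^+$, and is no farther from $(z,0)\in K$. ∎

### C.2 Proof of Theorem 2

Let $G$ be as in Proposition 1, and fix an integer $Q\ge\max(2,6/c_0)$. Use the contacts (8) with $\tau\in\{1/Q,2/Q,\dots,Q\}$ and $W=Q^2$. Pad with $\kappa=1/(12Q^3)$. The Jacobian has bounded entries and boundedly many nonzeros in each row and column. Also $JJ^T\succeq\kappa^2I$. We claim that
$$\alpha(G)-\frac{2\nu}{Q}\le\sup_{\mathcal V^+}\sum_xo_x\le\alpha(G)+\frac{\nu}{Q}.\tag{15}$$

*Upper bound.* By Theorem 1 and Lemma 4(a), it suffices to consider unpadded tap sequences. Each normal has exactly one negative entry. A tap can lower only that coordinate, and the condition at the end of the tap keeps it nonnegative. Thus all coordinates stay nonnegative.

A non-brake tap at $x$ ends with
$$\tau o_x+W\sum_{y\sim x}w_y\le w_x.$$
By induction, every $w_x\le1$, and any tap that raises $w_y$ leaves it at most $1/W$. Once $w_y\le1/W$, it therefore stays there.

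Call a non-brake tap at $x$ *heavy* if it ends with $w_x>1/W$. After such a tap, no neighbor of $x$ can have a heavy tap. The vertices with heavy taps thus form an independent set.

Until its last heavy tap, $w_x$ has never been raised. The pair $(w_x,o_x)$ has then undergone only relaxed projections in its own plane, so $o_x\le1$. Any non-brake tap at $x$ that is not heavy ends with $o_x\le Q/W=1/Q$. This proves the upper bound.

*Lower bound.* Brake every vertex outside a maximum independent set. For each remaining $x$, perform the projections of (7), whose angle increments are at most $1/Q$. Pair each impulse $\lambda$ on a ratio contact with impulse $W\lambda$ on each neighbor's brake. The neighbors remain at rest, and every loaded contact ends its step with zero normal velocity.

The endpoint $z$ lies in $K_a$, and its outputs sum to at least $\alpha(G)(1-1/Q)$. The ratio impulses at each vertex total at most $1$. Hence $\|\Lambda\|_\infty\le4W$ and $\|\Lambda\|_1\le4W\nu$. Lemma 4(b) gives a point of $\operatorname{cl}\mathcal V^+$ within $12\kappa W\sqrt\nu=\sqrt\nu/Q$ of $(z,0)$. This proves (15).

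Take $u=\sum_xe_{o_x}$, so that $|u||v_0|=\nu$, and let $t=k-2\nu/Q$. Proposition 1 gives hardness with $c=c_0/2$. Every input allowed by the theorem has $\chi\le C\sqrt m$, so Corollary 1 gives membership in NP. ∎

### C.3 Proof of Lemma 5

*Available ratios.* For $I\subseteq\{1,\dots,3\ell\}$, let $\tau_I=\delta\prod_{j\in I}r_j$. These ratios range from $\delta$ to at least $1/\delta$.

Sort the numbers $\log r_j$ as $s_1\le s_2\le\cdots$. Then $s_1\le\delta$ and $s_{j+1}\le2s_j$, so by induction
$$s_{j+1}\le s_1+(s_1+\dots+s_j).$$
Adding one number at a time shows that consecutive subset sums differ by at most $s_1$. Since $|d\operatorname{arccot}\tau/d\log\tau|\le1/2$, the angles $\operatorname{arccot}\tau_I$ divide $[0,\pi/2]$ into intervals of length at most $\delta$.

*One ratio.* Fix a transfer or exit contact, with source flywheel $w$ and destination flywheel $w'$. Let $K_I$ be the cone defined by:

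- the gearbox input of the source station;
- at each stage $j$, the contact with ratio $r_j$ if $j\in I$, and the contact with ratio $1$ otherwise;
- the chosen guarded contact and the brakes on all its guard coordinates.

Chaining these inequalities shows that $K_I$ lies in the half-space $X_I=\{w\le\tau_Iw'\}$.

Suppose that $v$ has $w,w'\ge0$, $w^2+w'^2\le1$, and $w\ge\tau_Iw'$. Suppose also that the source gears and the guard coordinates are at rest. Let $u=P_{X_I}v$. Obtain $\tilde u\in K_I$ from $u$ by setting the source gears so that the chain holds with equality. Each gear speed then lies in $[0,1/D]$.

By Lemma 2, $v'=P_{K_I}v$ belongs to $R_a(v)$. Since $v'\in X_I$, and $\tilde u-u$ is orthogonal to $v-u$,
$$|v'-u|^2\le|v-v'|^2-|v-u|^2\le|v-\tilde u|^2-|v-u|^2=|\tilde u-u|^2\le\frac{3\ell+1}{D^2}.$$
Thus $\operatorname{dist}(u,R_a(v))\le2^{-4\ell}$.

*One move.* Start from $(w,w')=(1,0)$, with the source gears and guards at rest. Apply the ideal projections $P_{X_I}$ in decreasing order of $\tau_I$, and then brake $w$. By (5), the at most $2^{3\ell}$ errors total at most $\delta$. By (7), the ideal endpoint is within $\delta$ of $(0,1)$. We can therefore move a unit speed from source to destination, leaving everything else unchanged, with error at most $2\delta$.

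*All moves.* Brake all but $\beta$ tokens. Take a reconfiguration without repeated cliques whose sizes are all at least $\beta$. We turn it into token moves in the usual way (Kamiński et al. 2012).

Keep the tokens on distinct vertices of the current clique. When an occupied vertex is about to be deleted, the clique has at least $\beta+1$ vertices. Move that token to an unoccupied one. All other tokens are at common neighbors of the two vertices, so the guards are at rest.

Once the clique is $B$, move the tokens to their outputs one at a time. There are at most $2^\nu+k\le2^{\nu+1}$ moves, and (5) completes the proof. ∎

### C.4 Proof of Lemma 6

It suffices to treat a finite tap sequence. Each $a_i$ has exactly one negative entry, so the coordinates stay nonnegative as in Appendix C.2. By dissipation, $|v|\le\sqrt k$ throughout.

*Removing the leakage.* Put $\eta=H_1\sqrt k/W$. A tap at a guarded contact ends at a velocity $v'$ with
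$$b_i\cdot v'+W\sum_{u\in\Gamma_i}v'_u\le0.$$
Hence $b_i\cdot v'\le0$, and every guard coordinate lies in $[0,\eta]$ both before and after the tap.

The support of $b_i$ is disjoint from $\Gamma_i$. We can therefore split the tap into a relaxed projection along $b_i$, followed by updates $u\mapsto(1-\theta)u+\theta\eta$ of the guard coordinates, with $\theta\in[0,1]$. Each such update is a shifted projection along a brake normal, of the form in Lemma 1(b).

Let $\bar v_j$ be the sequence obtained by deleting all shifts while keeping all relaxation parameters. It uses only relaxed projections along the $b_i$. By Lemma 1,
$$|\bar v_j-v_j|\le C_1\eta,\qquad\sum_j|\bar v_j-\bar v_{j-1}|\le C_1\sqrt k.\tag{16}$$
At each transfer or exit step, the restriction of $\bar v$ to the guard set has norm at most
$$(\sqrt d+C_1)\eta\le2C_1\eta.\tag{17}$$

*Random tokens.* Each $b_i$ involves only one token. The squared norm of each token's coordinates in $\bar v$ is therefore non-increasing from $1$. Give token $t$ a probability distribution on $V\cup\{\mathrm{out},\mathrm{lost}\}$ as follows. The mass at $x$ is the squared norm of station $(t,x)$. The mass at out is $\bar o_t^2$. The remainder is at lost.

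A brake or gearbox step can only move mass from one vertex to lost. A transfer or exit step changes the masses at its two locations without increasing their sum. At most one of these masses increases, and it does so by at most $2|\bar v_j-\bar v_{j-1}|$. Take any increase from the other location, and send the remaining decrease to lost.

These mass movements define a Markov chain for each token, in which lost is absorbing. Run the $k$ chains independently. Call a move between the two locations of a transfer or exit, in either direction, a *jump*. A jump is *illegal* if another token is then at a guarded station.

By independence and (17), an illegal jump occurs at step $j$ with probability at most $2|\bar v_j-\bar v_{j-1}|(2C_1\eta)^2$. By (16) and (9),
$$\Pr(\text{some illegal jump})\le8\sqrt k\,C_1^3\eta^2\le\frac{\varepsilon}{2k}.\tag{18}$$

*Legal histories.* Suppose that no jump is illegal and some token reaches out. Let $\mathcal T$ be the set of tokens that are not lost at the first such moment. Only these tokens can ever reach out.

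Until that moment, all tokens of $\mathcal T$ have stayed on the graph. They began on distinct vertices of $A$. Whenever one jumped along an edge, the others were at common neighbors of its endpoints. Their positions have therefore always formed a clique of size $|\mathcal T|$. Each jump amounts to adding one vertex and then deleting one. At the first exit, all their positions lie in $B$.

Prepend deletions from $A$ and append additions up to $B$. This gives a reconfiguration whose cliques all have size at least $|\mathcal T|$. Hence $|\mathcal T|\le\beta$.

The expected final number of tokens at out is $\sum_t\bar o_t^2$. By (18), it is at most $\beta+\varepsilon/2$. Finally, (16) and (9) give
$$\sum_to_t^2\le\sum_t\bar o_t^2+2\sqrt k\,C_1\eta\le\beta+\tfrac34\varepsilon.\qquad∎$$

### C.5 Proof of Theorem 3

The $a_i$ are nonzero integer vectors of length at most $H_1+dW$. By Lemma 1(a), every unpadded tap sequence from $v_0$ has $\|\Lambda\|_1\le kC_2$. By (10),
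$$\kappa\|\Lambda\|_1\le\frac{\varepsilon}{12k}.\tag{19}$$

By Theorem 1 and Lemma 4(a), every point of $\operatorname{cl}\mathcal V^+$ has the form $(v,\kappa\Lambda)$, where $v\in R_a(v_0)$ and $\Lambda\ge0$ satisfies (19). Let $u$ be a station coordinate and $i$ its brake. Lemma 6 and (14) give $0\le u\le\kappa^2\Lambda_i\le\varepsilon$. Therefore
$$|(v,\kappa\Lambda)|^2\le\sum_to_t^2+(\kappa^4+\kappa^2)\|\Lambda\|_1^2\le\beta+\varepsilon,$$
and $k\rho\le\beta+\varepsilon$.

The vector $z$ of Lemma 5 lies in $K_a$, because no normal has a negative output entry. Choose a finite tap sequence ending within $2^{\nu+3}\delta$ of $z$. By Lemma 4(b) and (19), some point of $\operatorname{cl}\mathcal V^+$ is within $2^{\nu+3}\delta+\varepsilon/(4k)$ of $(z,0)$. Since $|z|^2=\beta\le k\le\nu$ and $\delta=2^{-2\nu-5}\varepsilon$,
$$k\rho\ge\beta-2\sqrt k\left(2^{\nu+3}\delta+\frac{\varepsilon}{4k}\right)\ge\beta-\varepsilon.$$

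Finally, sum $-2^{-\ell}n_i$ over the brakes of the $k$ initially moving flywheels. This vector lies in the polar cone of $K$, so its projection onto $K$ is zero. It is within $\kappa\sqrt k$ of $(v_0,0)$. Since projection is nonexpansive, the Anitescu–Potra outcome has speed at most $\kappa\sqrt k\le\varepsilon|v_0|$. ∎
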